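# Endogenous Treatment Selection in Anytime-valid Rank Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anytime-valid rank tests evaluate a program by ranking each new treatment estimate among $T_0$ pre-treatment estimates. They protect against a data-dependent choice of when to stop. However, the treated unit or the starting date is often chosen by looking at those same pre-treatment data. We determine how much false evidence a choice among $K$ designs can create, and how fast. After $m$ post-treatment periods, the true size $\beta>\alpha$ of any level-$\alpha$ rank test satisfies $\mathrm{kl}(\alpha,\beta)\le m\log K/(T_0+1)$. This is asymptotically attained up to a factor $1-\alpha$ in the horizon, so the critical horizon is $T_0/\log K$. When $\log K\le T_0$, restoring anytime validity for all rank tests requires multiplying the $p$-value by $\prod_{i\le T_0}(i+m)/(i+mK^{-1/T_0})$, and this suffices, both up to a factor $K^{o(1)}$. For long pre-treatment samples the multiplier is $K^{\rho\log(1+1/\rho)+o(1)}$, where $\rho=m/T_0$.

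## 1 Introduction

A unit is treated after period $T_0$, and its treatment estimates $Y_1,Y_2,\dots$ arrive one at a time. Without a treatment effect they are exchangeable. Van Meer and Koning (2025) test this hypothesis by tracking where the post-treatment estimates fall among the earlier ones. After $m$ post-treatment periods they report a $p$-value $\mathfrak p_m$ that satisfies

$$\mathbb P(\mathfrak p_m\le\alpha\text{ for some }m\ge1)\le\alpha,\qquad\text{for all }\alpha>0. \tag{1}$$

They note that the method accommodates endogenous treatment selection. This is so if the selection rests on permanent characteristics of the units, or on periods that are kept out of the ranking.

A policy maker, however, usually sees all pre-treatment data. She may treat the region that has done worst, or start after a bad spell. The reference sample is then a selected sample. The test reuses it in every period, so the resulting error accumulates.

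We ask how much evidence such a selection can produce in the absence of a treatment effect, and how quickly it appears. With $K$ options, the union bound inflates the size by a factor $K$ from the first period onwards. This ignores that the policy maker has not seen the post-treatment data.

### 1.1 Contribution

We answer the question in the worst case over rank tests and selection rules. The $K$ options may be units, groups of units, dates or outcome variables, with arbitrary dependence between them.

**Size without a correction.**
Theorem 1 bounds the true size, in finite samples, by a function of $m\log K/T_0$. Theorem 2 gives a nearly matching lower bound. As $K$ grows, the worst-case size tends to $\alpha$ if this ratio vanishes and to one if it diverges. For $\alpha=0.05$ and a ratio of one, it is eventually between $0.69$ and $0.72$.

**The correction.**
Theorem 3 restores validity at all horizons simultaneously by multiplying $\mathfrak p_m$ by

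$$C_m(T_0)=\prod_{i=1}^{T_0}\frac{i+m}{i+mK^{-1/T_0}} \tag{2}$$

and a remainder $K^{o(1)}$. The factor (2) starts at one and reaches the Bonferroni factor $K$ only as $m\to\infty$. Theorem 4 shows that a single test martingale needs this correction at every horizon. Both lower bounds hold for a choice of unit and for a choice of date.

### 1.2 Example: treating the unit with the best pre-treatment fit

Suppose $K$ units have independent, identically distributed series of absolute synthetic control errors. We treat the unit whose largest pre-treatment error is smallest. We reject if one of its next $m$ errors exceeds that maximum, which is an exceedance test in the style of Rosenbaum (1954).

Let $V$ be the probability that a new error stays below the selected maximum. Then $V^{T_0}$ is the minimum of $K$ uniform variables, so the size is

$$1-\mathbb E[V^m]=1-\prod_{i=1}^K\frac{i}{i+m/T_0}.$$

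Take $T_0=100$ and $m=5$. The size is $4.8\%$ for $K=1$ and $20\%$ for $K=50$. By Theorem 1, no $5\%$ rank test and no choice among 50 units can reach $30\%$ at this horizon.

### 1.3 Related literature

Bias from selection on pre-treatment outcomes has been recognized since Ashenfelter (1978). Illenberger et al. (2020) study it for synthetic control, and Abadie and Zhao (2021) avoid it by keeping blank periods out of the design stage. We consider the case in which such a separation cannot be enforced.

Ranks against a shared reference sample follow a Pólya urn (Gazin et al., 2024; van Meer and Koning, 2025). Kuang and Xia (2026) build further martingales on this urn, again with guarantees that average over the reference sample. The closest conditional results are those of Vovk (2012), for one new observation, and Bates et al. (2023), who adjust individual conformal $p$-values using confidence bands. Proposition 1 gives a conditional guarantee for every test of $m$ ranks.

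Russo and Zou (2020) bound selection bias by the information used in selecting. Theorem 1 is in that spirit, and its new element is the factor $m/(T_0+1)$.

Our two main tools are forms of hypercontractivity (Ahlswede and Gács, 1976) and reverse hypercontractivity (Mossel et al., 2013). The one-step inequality behind Proposition 1 is a version of the Dirichlet bound of Perrault et al. (2024). The analytic input to Section 4 is a special case of an inequality that De Palma (2018) proved in quantum optics. Appendix B gives an elementary proof of that case. To our knowledge, neither the critical horizon nor the factor (2) has appeared before.

## 2 Background: selection, ranks and spacings

### 2.1 Designs and selection rules

A *design* $k\in\{1,\dots,K\}$ consists of a series $Y^k_1,Y^k_2,\dots$ and a fixed date $T_k\ge1$ after which treatment would start. We write $T_{\min}=\min_kT_k$ and $L=\log K$. The filtration $\{\mathcal F_t\}$ describes the information available to the policy maker. All probabilities are computed under the following null hypothesis.

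**Assumption 1.** Each $Y_t^k$ is $\mathcal F_t$-measurable. Given $\mathcal F_{t-1}$, it has a continuous distribution function $F_k$ that is $\mathcal F_0$-measurable and does not depend on $t$.

By de Finetti's theorem, this covers panels without ties that are exchangeable over an infinite horizon.

**Definition 1.** A *selection rule* is a random index $\hat k$ with $\{\hat k=k\}\in\mathcal F_{T_k}$ for every $k$. The realized treatment date is $T_0=T_{\hat k}$.

### 2.2 Rank tests

Fix a design with date $n$. The *sequential rank* of an observation is its rank among the observations so far. The *reduced rank* $\widetilde R_j\in\{1,\dots,n+1\}$ is the slot between pre-treatment observations in which $Y_{n+j}$ falls.

**Definition 2.** A *rank event of horizon $m$* is determined by the first $m$ post-treatment sequential ranks and independent randomization. A *rank $p$-process* is a sequence that satisfies (1) and for which $\mathfrak p_m$ is determined in the same way.

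The plug-in and Gaussian tests of van Meer and Koning are examples. Each design may have its own rank $p$-process $\mathfrak p^k$. The *true size* at nominal level $\alpha\in(0,1)$ and horizon $m$ is

$$\beta=\mathbb P\big(\mathfrak p^{\hat k}_j\le\alpha\text{ for some }j\le m\big).$$

Let $\theta=(\theta_1,\dots,\theta_{n+1})$ be the masses that $F_k$ gives to the slots. These are uniform spacings, so $\theta$ is Dirichlet$(1,\dots,1)$ and independent of $\mathcal F_0$. Given $\mathcal F_n$, the reduced ranks are i.i.d. with law $\theta$. Given also the reduced ranks, the observations within different slots are ordered uniformly and independently. Every rank event $A$ of horizon $m$ therefore satisfies

$$\mathbb P(A\mid\mathcal F_n,\widetilde R_1,\dots,\widetilde R_m)=\phi(\widetilde R_1,\dots,\widetilde R_m) \tag{3}$$

for a fixed function $\phi$ with values in $[0,1]$. Selection thus affects the test only by changing the distribution of $\theta$.

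### 2.3 Two benchmark settings

Our upper bounds need no distributional condition beyond Assumption 1. For lower bounds we use two special cases, with i.i.d. observations from one continuous distribution.

- **Choice of unit.** There are $K$ independent series with a common date.
- **Choice of date.** There is one series, with dates $T_{\min},\dots,T_{\min}+K-1$ and $K\le T_{\min}$. A selection rule is then a stopping time.

## 3 The size of rank tests under selection

### 3.1 How quickly the ranks reveal a selection

Our first result limits how far a pre-treatment event can move the law of the later ranks. The proofs are collected in Appendix A.

**Proposition 1.** Consider a design with date $n$ and an event $B\in\mathcal F_n$ of positive probability. Let $\mathbb P_m$ be the law of $(\widetilde R_1,\dots,\widetilde R_m)$, and let $\mathbb P_m^B$ be its law given $B$. Then

$$\mathrm{KL}(\mathbb P_m\,\|\,\mathbb P^B_m)\le\frac{m}{n+1}\log\frac1{\mathbb P(B)}.$$

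The constant $m/(n+1)$ is best possible for every $m$ and $n$.

Write $\mathrm{kl}(\alpha,\beta)=\alpha\log\frac\alpha\beta+(1-\alpha)\log\frac{1-\alpha}{1-\beta}$. Let $A$ be a rank event of horizon $m$ with $\mathbb P(A)\le\alpha<b$. Taking $B=\{\mathbb P(A\mid\mathcal F_n)\ge b\}$ and applying the data processing inequality gives

$$\mathbb P\big(\mathbb P(A\mid\mathcal F_n)\ge b\big)\le\exp\Big\{-\frac{n+1}{m}\,\mathrm{kl}(\alpha,b)\Big\}.$$

A test of $m$ observations thus obeys the conditional bound for a single observation, with $n+1$ replaced by $(n+1)/m$.

### 3.2 A finite-sample bound

For $c\in[0,\infty)$, let $\beta_\alpha(c)\in[\alpha,1)$ solve $\mathrm{kl}(\alpha,\beta)=c$, and set $\beta_\alpha(\infty)=1$. With $w_k=\mathbb P(\hat k=k\mid\mathcal F_0)$, define the entropy of the selection as

$$H=\mathbb E\sum_kw_k\log(1/w_k)\le\log K.$$

**Theorem 1.** For all rank $p$-processes, every selection rule and every $m\geq 1$,

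$$\beta\le\beta_\alpha\!\left(\frac{mH}{T_{\min}+1}\right).$$

If the selection uses only $\mathcal F_0$, then $H=0$ and we recover exact validity.

### 3.3 The critical horizon

Let $\bar\beta$ be the supremum of the true size over rank $p$-processes and selection rules.

**Theorem 2.** Consider either benchmark setting. Let $K\to\infty$ with $\log K=o(T_{\min})$, and for a choice of date let $K=o(T_{\min})$. If $m\log K/T_{\min}\to c\in[0,\infty]$, then

$$\beta_\alpha\big((1-\alpha)c\big)\le\liminf\bar\beta\le\limsup\bar\beta\le\beta_\alpha(c).$$

For $\alpha=0.05$ and $c=0.1$, both bounds lie between $0.20$ and $0.21$. Since $\log K\to\infty$, a post-treatment sample that is a vanishing fraction of the pre-treatment sample can already give size near one.

## 4 Choosing a correction

Theorem 1 cannot tell us how to repair the test at longer horizons, because $\beta_\alpha(c)\to1-e^{-c}$ as $\alpha\to0$. We need a bound that vanishes with the nominal level.

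### 4.1 A fixed maximal horizon

For $r>0$ and $u\in(0,1)$, define

$$v(u,r)=\frac{\log(1+u/r)}{\log(1+1/r)}\in(u,1).$$

**Proposition 2.** For all rank $p$-processes, every selection rule and every $u\in(0,1)$,

$$\beta\le2K^u\alpha^{v(u,\,m/T_{\min})}.$$

As $u\to1$ this becomes twice the Bonferroni bound. For short horizons $v$ is much larger than $u$, and an interior $u$ can do considerably better.

### 4.2 An anytime-valid correction

Without a maximal horizon, we let the correction grow over time.

**Theorem 3.** Suppose $K\ge3$ and $L=\log K\le T_{\min}$. Put $\Delta=\sqrt L\,\{8+2\log(1+L)+\log(1/\alpha)\}$. For all rank $p$-processes and every selection rule,

$$\mathbb P\big(C_m(T_0)\,\mathfrak p_m^{\hat k}\le e^{-\Delta}\text{ for some }m\ge1\big)\le\alpha .$$

For fixed $\alpha$ we have $e^\Delta=K^{o(1)}$, uniformly in the horizon and the dates. The next result shows that only this remainder can be improved.

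**Theorem 4.** Consider either benchmark setting, and let $1\le\lambda\le K$. There exist a selection rule and reduced-rank test martingales $W^k$ such that $\mathfrak p^k=1/W^k$ satisfies

$$\mathbb P\big(C_m(T_0)\,\mathfrak p^{\hat k}_m\le\lambda^2e^{\sqrt{\lambda L}}\big)\ge1-\frac4\lambda,\qquad\text{for every }m\ge1.$$

For a choice of unit, the rule is that of Section 1.2, and $W^k_m$ depends only on the number of exceedances of the pre-treatment maximum.

Taking $\lambda=\sqrt L$ shows that weakening the correction to $C_mK^{-\varepsilon}$, for any fixed $\varepsilon>0$ and at any single horizon, sends the worst-case size to one.

### 4.3 The shape of the correction

Let $\gamma(\rho)=\rho\log(1+1/\rho)$. This function is increasing and concave, with limits $0$ and $1$. Appendix A.5 shows that

$$e^{-L/n}\gamma(m/n)L-L/n\;\le\;\log C_m(n)\;\le\;\gamma(m/n)L. \tag{4}$$

If $\log K=o(T_0)$, the price of selection at $m=\rho T_0$ is therefore $K^{\gamma(\rho)+o(1)}$.

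This exceeds the price of ordinary regression to the mean. Selecting the lowest of $K$ independent Gaussian pre-treatment means shifts the two-sample $z$-statistic by $(1+o_p(1))\sqrt{2L\rho/(1+\rho)}$. The corresponding exponent of $K$ is $\rho/(1+\rho)$.

| $\rho=m/T_0$ | 0.01 | 0.1 | 1 | 10 |
|---|---|---|---|---|
| Gaussian means | 0.010 | 0.091 | 0.500 | 0.909 |
| Rank tests, worst case | 0.046 | 0.240 | 0.693 | 0.953 |
| Bonferroni | 1 | 1 | 1 | 1 |

The difference comes from individual slots. Among $K$ designs one can find a prescribed slot of mass about $L/T_0$. It receives about $\rho L$ post-treatment observations. Without selection its count is approximately geometric, so each of these observations appears to carry $\log(1+1/\rho)$ units of evidence.

## 5 Illustration: selection in the interactive fixed effects model

Suppose untreated outcomes follow $Y_{it}=\mu_i'\lambda_t+\varepsilon_{it}$. Let $\mathcal F_0$ contain the loadings and the training periods, and let $t$ index the remaining periods. Assume that $(\lambda_t,\varepsilon_t)$ is i.i.d. and independent of $\mathcal F_0$, and that $\varepsilon_t$ has a joint density and is independent of $\lambda_t$.

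A design specifies a treated group and synthetic control weights fitted on the training periods. Its treatment estimate is a nonzero $\mathcal F_0$-measurable linear combination of the outcomes, so Assumption 1 holds. Our results then allow the choice among designs to use the blank periods as well.

For instance, choosing 5 of 43 regions gives $K=962{,}598$ designs. Suppose there are 400 blank periods and we monitor for at most 20 periods. With nominal level $21^{-4}\approx5.1\times10^{-6}$ and $u=1/4$, Proposition 2 gives

$$\beta\le2\cdot10^{3/2}\cdot6^{-4}<0.049.$$

The Bonferroni threshold for a $5\%$ test is $5.2\times10^{-8}$, about a hundred times smaller.

## 6 Discussion

Selection on the pre-treatment data enters a rank test gradually. It becomes relevant after about $T_0/\log K$ periods, and its worst-case cost then follows the factor (2). If only the date is chosen, one can instead discard the pre-treatment observations after $T_{\min}$ and use the same test at every date. This does not help when the unit is chosen using all available data.

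Two gaps remain. The bounds in Theorem 2 differ by the factor $1-\alpha$. Moreover, $\Delta$ has large constants, so Theorem 3 improves on Bonferroni only for extremely large $K$. In applications, Theorem 1 and Proposition 2 are the bounds to use.

Our lower bounds concern the worst test, and a particular smooth statistic may need less correction. We have also not treated a continuum of designs, or sequences that are exchangeable only over a finite horizon.

## A Proofs

### A.1 Proof of Proposition 1

We first prove a bound for one observation and then iterate it along the urn.

**Step 1: One observation.** Let $\theta$ be Dirichlet$(a_1,\dots,a_d)$, and put $s=\sum_ia_i$ and $p_i=a_i/s$. Let $0\le f\le1$ have mean $z=\mathbb Ef(\theta)>0$, and put $q_i=\mathbb E[f(\theta)\theta_i]/z>0$. We claim that

$$s\,\mathrm{KL}(p\,\|\,q)\le\log(1/z). \tag{5}$$

Set $c_i=p_i/q_i$ and $X=\sum_ic_i\theta_i$. If $S$ is an independent Gamma$(s)$ variable, the $S\theta_i$ are independent Gamma$(a_i)$ variables. Computing $\mathbb Ee^{-S(X-1)}$ in two ways gives the classical identity $\mathbb EX^{-s}=\prod_ic_i^{-a_i}$.

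Under the probability measure with density $f/z$, the variable $X$ has mean one. Jensen's inequality therefore gives

$$z\le\mathbb E[fX^{-s}]\le\mathbb EX^{-s}=e^{-s\,\mathrm{KL}(p\|q)},$$

which is (5).

**Step 2: Iteration.** Let $f(\theta)=\mathbb P(B\mid\theta)$ and

$$Z_j=\mathbb P(B\mid\widetilde R_1,\dots,\widetilde R_j)=\mathbb E[f(\theta)\mid\widetilde R_1,\dots,\widetilde R_j]>0.$$

Given the first $j$ reduced ranks, $\theta$ is Dirichlet with total parameter $n+1+j$. Define $p$ and $q$ for this conditional law. The next reduced rank equals $i$ with probability $p_i$, in which case $Z_{j+1}=Z_jq_i/p_i$. By (5),

$$\mathbb E[\log Z_{j+1}\mid\widetilde R_1,\dots,\widetilde R_j]=\log Z_j-\mathrm{KL}(p\|q)\ge\frac{n+2+j}{n+1+j}\log Z_j .$$

The factors telescope, so $\mathbb E\log Z_m\ge\frac{n+1+m}{n+1}\log\mathbb P(B)$. The inequality follows because $\mathrm{KL}(\mathbb P_m\|\mathbb P_m^B)=\log\mathbb P(B)-\mathbb E\log Z_m$.

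**Step 3: Optimality.** Take $B=\{\theta_1\ge1-\varepsilon\}$, which has probability $\varepsilon^n$. A rank sequence with $J$ entries different from $1$ has $\mathbb P^B_m$-probability at most $\varepsilon^J$. Under $\mathbb P_m$ we have $\mathbb EJ=mn/(n+1)$. Hence

$$\mathrm{KL}(\mathbb P_m\|\mathbb P^B_m)\ge\frac m{n+1}\log\frac1{\varepsilon^n}-m\log(n+1).$$

Now let $\varepsilon\to0$. ∎

### A.2 Proof of Theorem 1

Let $A_k$ be the event that test $k$ rejects by horizon $m$. Where $w_k>0$, put $\beta_k=\mathbb P(A_k,\hat k=k\mid\mathcal F_0)/w_k$. The function $\kappa(b)=\mathrm{kl}(\alpha,\max\{\alpha,b\})$ is convex and nondecreasing.

The spacings and ranks of design $k$ are independent of $\mathcal F_0$. The proof of Proposition 1 therefore applies conditionally on $\mathcal F_0$, with $f=\mathbb P(\hat k=k\mid\theta,\mathcal F_0)$. By (3), data processing and $\mathbb P(A_k)\le\alpha$,

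$$\kappa(\beta_k)\le\mathrm{kl}(\mathbb P(A_k),\beta_k)\le\frac m{T_k+1}\log\frac1{w_k}.$$

Since $\beta=\mathbb E\sum_kw_k\beta_k$, Jensen's inequality gives $\kappa(\beta)\le mH/(T_{\min}+1)$. ∎

### A.3 Proof of Theorem 2

Both lower bounds in this paper use the following lemma.

**Lemma 1.** Let $s$ and $\ell$ be positive integers with $s\le T_{\min}$ and $s\ell\le T_{\min}+1$, and let $0<\lambda\le K$. Choose $t_k$ so that a fixed block of $s$ slots of design $k$ has mass at least $t_k$ with probability $\lambda/K$. We can fix one block per design, and a selection rule, such that the block of design $\hat k$ has mass below $t_{\hat k}$ with probability at most

- $1/\lambda$ for a choice of unit;
- $(1+K/\ell)/\lambda$ for a choice of date.

*Proof.* For a choice of unit, use the top $s$ slots and select the unit whose $s$-th largest pre-treatment value is smallest. The failure probability is $(1-\lambda/K)^K\le1/\lambda$.

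For a choice of date, take $\ell$ disjoint blocks at each date. Pick one uniformly, independently across dates and of the data. Let $X$ count the dates at which the picked block has mass at least $t_k$, so that $\mathbb EX=\lambda$. Let $G_k$ be the fraction of the $\ell$ blocks at date $T_k$ with this property.

Given that one block has mass $x$, the mass of a disjoint block is $1-x$ times a variable whose law does not depend on $x$. The indicators averaged in $G_k$ are therefore nonpositively correlated, and $\mathrm{Var}(G_k)\le\lambda/(K\ell)$. Conditioning on the data gives

$$\mathrm{Var}(X)\le\lambda+\mathrm{Var}\Big(\sum_kG_k\Big)\le\lambda+K^2\frac{\lambda}{K\ell}.$$

By Chebyshev's inequality, $\mathbb P(X=0)\le(1+K/\ell)/\lambda$. Some deterministic choice of blocks does at least as well. Select the first date whose block qualifies, and the last date if none does. ∎

We now prove the theorem. The upper bound follows from Theorem 1. For the lower bound, suppose first that $0<c<\infty$, and write $n=T_{\min}$. Then $m\to\infty$ and $n/m\sim L/c\to\infty$.

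Fix $\beta'>\alpha$ with $\mathrm{kl}(\alpha,\beta')<(1-\alpha)c$. Put

$$a=-\log(1-\alpha),\qquad b=-\log(1-\beta'),\qquad I=b-a-a\log(b/a).$$

**Step 1: Comparing rates.** As functions of $b$, both $I$ and $\mathrm{kl}(\alpha,1-e^{-b})$ vanish at $b=a$. By concavity of $1-e^{-x}$, for $b>a$,

$$\frac d{db}\mathrm{kl}(\alpha,1-e^{-b})=(1-\alpha)\frac{1-e^{-(b-a)}}{1-e^{-b}}\ge(1-\alpha)\frac{b-a}b=(1-\alpha)\frac{dI}{db}.$$

Hence $I<c$.

**Step 2: The test.** Let $s=\lfloor(n+1)(1-e^{-a/m})\rfloor$, so that $s\sim an/m$. Let $A_k$ be the event that one of the first $m$ post-treatment observations falls in a fixed block of $s$ slots. By Jensen's inequality,

$$1-\mathbb P(A_k)\ge\Big(1-\frac s{T_k+1}\Big)^m\ge1-\alpha.$$

The test martingale $\mathbb P(A_k\mid\widetilde R_1,\dots,\widetilde R_j)/\mathbb P(A_k)$ therefore reaches $1/\alpha$ on $A_k$.

**Step 3: The selection.** The block has mass at least $b/m$ with probability

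$$\mathbb P\{\mathrm{Bin}(T_k,b/m)\le s-1\}\ge\mathbb P\{\mathrm{Bin}(T_k,b/m)=s-1\}=e^{-(n/m)(I+o(1))}=K^{-I/c+o(1)}.$$

Here we use Stirling's formula and the fact that $T_k\sim n$ uniformly in $k$.

Apply Lemma 1 with $\lambda=K^\varepsilon$, where $0<\varepsilon<1-I/c$, and with $\ell=\lfloor(n+1)/s\rfloor$. Eventually $t_k\ge b/m$ for all $k$. For a choice of date, $K/\ell=O(L)$. In both settings the selected block thus has mass at least $b/m$ with probability tending to one.

Given such a selection, the test rejects with probability at least $1-(1-b/m)^m\ge\beta'$. Letting $\beta'\uparrow\beta_\alpha((1-\alpha)c)$ proves the bound.

For $c=0$, use an independent uniform $p$-value. For $c=\infty$, use monotonicity of $\bar\beta$ in the horizon and apply the result at $\lfloor c'n/L\rfloor$ for arbitrarily large $c'$. ∎

### A.4 Proof of Proposition 2

We use the following inequality, which is proved in Appendix B.

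**Lemma 2.** Let $X_1,\dots,X_d$ be independent standard exponential variables. Given $X$, let $N_1,\dots,N_d$ be independent with $N_i\sim\mathrm{Poisson}(rX_i)$. For $u\in(0,1)$, $v=v(u,r)$ and nonnegative functions $\varphi$ and $h$,

$$\mathbb E[\varphi(X)h(N)]\le\big(\mathbb E\varphi(X)^{1/(1-u)}\big)^{1-u}\big(\mathbb Eh(N)^{1/v}\big)^v.$$

We also use that a binomial variable with integer mean has that mean as a median (Jogdeo and Samuels, 1968). The same follows for Poisson variables by taking limits.

Fix a design with date $n$, a rank event $A$ of horizon $m$, and an event $B\in\mathcal F_n$. Let $f(\theta)=\mathbb P(B\mid\theta)$ and $\psi(\theta)=\mathbb E[\phi\mid\theta]$, with $\phi$ as in (3). Then $\mathbb P(A\cap B)=\mathbb E[f\psi]$.

Take $d=n+1$ in Lemma 2, and put $S=\sum_iX_i$ and $M=\sum_iN_i$. The vector $X/S$ has the law of $\theta$ and is independent of $(S,M)$.

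Given $X$, we can generate $N$ by drawing $M\sim\mathrm{Poisson}(rS)$ and counting $M$ independent draws from $X/S$. Given $X$ and $N$, these draws are in uniformly random order. If $M\ge m$, let $h(N)$ be the conditional mean of $\phi$ evaluated at the first $m$ draws. Otherwise let $h(N)=0$. Then $0\le h\le1$ and

$$\mathbb E[h(N)\mid X]=\mathbb P(M\ge m\mid S)\,\psi(X/S),\qquad\mathbb Eh(N)=\mathbb P(M\ge m)\,\mathbb P(A). \tag{6}$$

Since $M$ is a sum of $n+1$ independent geometric variables,

$$\mathbb P(M\ge m)=\mathbb P\{\mathrm{Bin}(n+m,\,r/(1+r))\ge m\}. \tag{7}$$

For $r=m/T_{\min}\ge m/n$, this probability is at least $1/2$. Lemma 2 with $\varphi=f(X/S)$ now gives

$$\mathbb P(A\cap B)\le2\,\mathbb P(B)^{1-u}\,\mathbb P(A)^v.$$

Apply this to the rejection event of each design, with $B=\{\hat k=k\}$. Summing and using $\sum_k\mathbb P(\hat k=k)^{1-u}\le K^u$ completes the proof. ∎

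### A.5 Proof of Theorem 3

We keep the notation of Appendix A.4, but use a smaller value of $r$. Put

$$\rho=m/n,\qquad x=e^{L/n},\qquad r=\rho/x,\qquad u=L^{-1/2},\qquad v=v(u,r).$$

Step 1 replaces the product (2) by an integral. Steps 2 and 3 treat a single horizon, and Step 4 combines horizons.

**Step 1: The correction as an integral.** Let $g(y)=\log(1+y)+\gamma(y)$, so that $yg'(y)=\gamma(y)$. Define

$$\Lambda=n\{g(\rho)-g(r)\}=\int_0^n\log\frac{y+m}{y+m/x}\,dy=\int_0^L\gamma(\rho e^{-y/n})\,dy.$$

The first integrand is positive and decreases from $L/n$. Hence

$$\log C_m(n)\le\Lambda\le\log C_m(n)+L/n.$$

By monotonicity and concavity, the second integrand lies between $e^{-L/n}\gamma(\rho)$ and $\gamma(\rho)$. This proves (4).

**Step 2: Two tail probabilities.** Apply Lemma 2 with $\varphi=f(X/S)\,1\{rS\ge m\}$. On $\{rS\ge m\}$ we have $\mathbb P(M\ge m\mid S)\ge1/2$. By (6),

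$$\mathbb P(A\cap B)\le2\,\mathbb P(B)^{1-u}\,\mathbb P(S\ge nx)^{-u}\,\{\mathbb P(A)\,\mathbb P(M\ge m)\}^v. \tag{8}$$

Let $N_0\sim\mathrm{Poisson}(n)$. A change of measure gives

$$\mathbb P(S\ge nx)=\mathbb P\{\mathrm{Poisson}(nx)\le n\}=Ke^{-n(x-1)}\,\mathbb E\big[x^{-(n-N_0)}1\{N_0\le n\}\big].$$

We have $\mathbb P(N_0\le n)\ge1/2$ and $\mathbb E(n-N_0)_+\le\sqrt n/2$. By Jensen's inequality given $N_0\le n$, the last expectation is at least $\frac12x^{-\sqrt n}$. Since $L\le n$, we obtain

$$\mathbb P(S\ge nx)\ge\tfrac12Ke^{-n(x-1)-\sqrt L}.$$

Since $r<\rho$, the Chernoff bound applied to (7) gives

$$\log\mathbb P(M\ge m)\le-(n+m)\,\mathrm{kl}\Big(\frac\rho{1+\rho},\frac r{1+r}\Big)=\Lambda-n(x-1)\gamma(r).$$

Substituting both bounds in (8) yields $\mathbb P(A\cap B)\le2\,\mathbb P(B)^{1-u}K^{-u}D^v$, where

$$\log D=\log\mathbb P(A)+\Lambda+n(x-1)\Big\{\frac uv-\gamma(r)\Big\}+\frac uv(\log2+\sqrt L).$$

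**Step 3: Bounding the remainder.** We have

$$\log\Big(1+\frac1r\Big)\le\log\Big(1+\frac ur\Big)+\log\Big(1+\frac1{r+u}\Big),\qquad\log\Big(1+\frac ur\Big)\ge\frac u{r+u}.$$

Together with subadditivity of $\gamma$, these give

$$u/v\le u+\gamma(r+u)\le\gamma(r)+u+\gamma(u).$$

Moreover $u/v\le1$, $n(x-1)\le2L$ and $\Lambda\le\log C_m(n)+1$. Therefore $D\le\mathbb P(A)\,C_m(n)\,e^\eta$, with

$$\eta=2+\sqrt L\,\{3+2\log(1+\sqrt L)\}.$$

Since $v\ge u$, it follows for every $\varepsilon\in(0,1]$ that

$$\mathbb P(A)\le\frac{\varepsilon e^{-\eta}}{C_m(n)}\quad\Longrightarrow\quad\mathbb P(A\cap B)\le2\varepsilon^u\,\mathbb P(B)^{1-u}K^{-u}. \tag{9}$$

**Step 4: All horizons.** We stitch over epochs, as in Howard et al. (2021). Let $\varepsilon=\{\alpha/(2+2L)\}^{\sqrt L}$. Using $L>1$ and $(1+\sqrt L)^2\le2+2L$, we have $\Delta\ge\eta+1+\log(1/\varepsilon)$.

Fix a design $k$ and a finite $\bar m$. Since $1\le C_m(T_k)<K$, the horizons $m\le\bar m$ split into at most $1+L$ nonempty epochs on which $e^j\le C_m(T_k)<e^{j+1}$.

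Let $m_j$ be the last horizon in epoch $j$. Let $A_{kj}$ be the event that $C_m(T_k)\mathfrak p_m^k\le e^{-\Delta}$ for some $m$ in this epoch. This is a rank event of horizon $m_j$, and (1) gives

$$\mathbb P(A_{kj})\le e^{-\Delta-j}\le\varepsilon e^{-\eta}/C_{m_j}(T_k).$$

By (9),

$$\sum_{k,j}\mathbb P(A_{kj},\hat k=k)\le2(1+L)\,\varepsilon^u\sum_k\mathbb P(\hat k=k)^{1-u}K^{-u}\le\alpha.$$

Letting $\bar m\to\infty$ completes the proof. ∎

### A.6 Proof of Theorem 4

**Step 1: The selection.** Apply Lemma 1 with $s=1$ and $\ell=T_{\min}+1$. For a design with date $n$, let $V$ be the total mass outside the fixed slot. Then $V^n$ is uniform. With probability at least $1-2/\lambda$, the selected design therefore has $V\le v_0$, where $v_0=(\lambda/K)^{1/n}$.

**Step 2: A fixed-horizon $p$-value.** Let $J$ count the first $m$ post-treatment observations outside the slot. Without selection, the vector of slot counts is uniform over its $\binom{n+m}n$ values, and $\binom{n+j}n$ of these have $J\le j$. Thus

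$$p_m=\prod_{i=1}^n\frac{i+J}{i+m}$$

is a valid $p$-value for each fixed design. With $\chi(y)=\sum_{i\le n}\log(i+y)$, we have

$$\log\{C_m(n)p_m\}=\chi(J)-\chi(mK^{-1/n}).$$

Condition on $\mathcal F_n$, on the event that this design is selected and $V\le v_0$. Then $J$ is stochastically dominated by $J'\sim\mathrm{Bin}(m,v_0)$. The function $\chi$ is increasing and concave, and $\chi(mv_0)-\chi(mK^{-1/n})\le\log\lambda$. Hence

$$\chi(J')-\chi(mK^{-1/n})\le\log\lambda+\chi'(mv_0)(J'-mv_0).$$

The last term has mean zero. Since $\chi'(y)\le\log(1+n/y)\le\sqrt{n/y}$, its variance is at most $n(1-v_0)\le L$.

Put $a_k=\lambda e^{\sqrt{\lambda L}}/C_m(T_k)$. Chebyshev's inequality and Step 1 show that $p^{\hat k}_m\le a_{\hat k}$ with probability at least $1-3/\lambda$.

**Step 3: One martingale for all horizons.** For each design that is selected with positive probability, define

$$W_m^k=\frac{\mathbb P(\hat k=k\mid\widetilde R^k_1,\dots,\widetilde R^k_m)}{\mathbb P(\hat k=k)},$$

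and set $W^k\equiv1$ for the others. Each $W^k$ is a reduced-rank test martingale. On the event $E_k=\{p_m^k\le a_k,\ W_m^k<1/(\lambda a_k)\}$ it is small, so

$$\mathbb P(E_k,\hat k=k)=\mathbb P(\hat k=k)\,\mathbb E[W_m^k1_{E_k}]\le\mathbb P(\hat k=k)/\lambda.$$

Summing over $k$ and using Step 2, we find that $1/W_m^{\hat k}\le\lambda a_{\hat k}$ with probability at least $1-4/\lambda$.

For a choice of unit, $\mathbb P(\hat k=k\mid\theta)$ depends only on $V$. The conditional law of $V$ given the ranks is Beta$(n+J,1+m-J)$, so $W^k_m$ depends on the data only through $J$. ∎

## B Hypercontractivity of the exponential–Poisson pair

We prove Lemma 2. It corresponds to the diagonal case of the norm inequality of De Palma (2018). Step 2 below adapts the partial-sum argument of De Palma et al. (2016), and Step 3 uses the power iteration of Boyd (1974).

**Step 1: Reduction.** The case of general $d$ follows by applying the case $d=1$ to one pair $(X_i,N_i)$ at a time. So let $d=1$.

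Put $p=1/v$ and $q=1/u$, so that $1<p<q$. Put $z_*=r/(r+u)$, so that $z_*^p=r/(1+r)$. With $\pi_j(y)=e^{-y}y^j/j!$, define

$$Pc=\sum_{j\ge0}c_j\pi_j,\qquad(P^*\varphi)_j=\int_0^\infty\varphi\,\pi_j .$$

Norms are taken with respect to Lebesgue and counting measure. For $c_j=h(j)z_*^j$ we have $Pc((r+u)x)=e^{-ux}\,\mathbb E[h(N)\mid X=x]$. Consequently,

$$\|Pc\|_q^q=(r+u)\,\mathbb E\big[\mathbb E[h(N)\mid X]^q\big],\qquad\|c\|_p^p=(1+r)\,\mathbb Eh(N)^p.$$

By Hölder's inequality, it suffices to show that $\|Pc\|_q/\|c\|_p$ is maximized by $h\equiv1$, that is, by $c_j=z_*^j$. By monotone convergence we need only compare with finitely supported $c\ge0$.

**Step 2: Rearrangement.** We claim that for every set $I$ of $k$ nonnegative integers and every $E\subset(0,\infty)$ of finite measure,

$$\sum_{j\in I}\int_E\pi_j\le\sum_{j<k}\int_0^{|E|}\pi_j. \tag{10}$$

By monotone convergence, we may take $E=tE_1$ with $E_1$ bounded and $|E_1|=1$. Let $a_j(t)=\int_{tE_1}\pi_j$. Then $0<a_j\le1$ and $\sum_ja_j=t$. Since $y\pi_j=(j+1)\pi_{j+1}$ and $\pi_{j+1}'=\pi_j-\pi_{j+1}$,

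$$ta_j'=a_j-\{(j+1)a_{j+1}-ja_j\}.$$

Let $s_k(t)$ be the sum of the $k$ largest $a_j(t)$. It is continuous in $t$, because $\sum_ja_j$ converges locally uniformly. The right side of (10) is $\bar s_k(t)=\mathbb E\min\{k,\mathrm{Poisson}(t)\}$. Summing the last display over $j<k$ for $E_1=(0,1)$ gives

$$t\bar s_k'=\bar s_k-k(\bar s_{k+1}-\bar s_k).$$

Now let $I$ index the $k$ largest values at a given $t$. On a maximal run $\{i,\dots,l-1\}$ of $I$, the terms in braces sum to $la_l-ia_i$. This is at most $(l-i)(s_{k+1}-s_k)$, because $a_l\le s_{k+1}-s_k\le a_i$. Hence

$$t\sum_{j\in I}a_j'\ge s_k-k(s_{k+1}-s_k).$$

Put $\delta_k=s_k-\bar s_k$. Since $s_k\le\min\{k,t\}$,

$$\delta_k(t)\le\min\big\{t,\ \sqrt t,\ \mathbb E(\mathrm{Poisson}(t)-k)_+\big\}.$$

If (10) fails, $\delta_k(t)/t^{3/4}$ therefore attains a positive maximum over $k\ge1$ and $t>0$. Take the set $I$ at this maximizer. The smooth function $(\sum_{j\in I}a_j-\bar s_k)/t^{3/4}$ is also maximal there. Setting its derivative to zero gives

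$$\tfrac34\delta_k=t\Big(\sum_{j\in I}a_j'-\bar s_k'\Big)\ge\delta_k-k(\delta_{k+1}-\delta_k)\ge\delta_k,$$

which is a contradiction. This proves (10).

Integrating (10) over the level sets of $c$ and $\varphi\ge0$ gives $\int\varphi\,Pc\le\int\varphi^{\downarrow}Pc^{\downarrow}$, where the arrow denotes decreasing rearrangement. By duality, $\|Pc\|_q\le\|Pc^\downarrow\|_q$.

We may thus take $c$ nonincreasing with $c_0=1$. Replacing $c_j$ by $c_jz^j$ and letting $z\uparrow1$ afterwards, we may further assume that

$$z_1c_j\le c_{j+1}\le z_2c_j\quad\text{for all }j,\qquad\text{with }0\le z_1\le z_2<1. \tag{11}$$

**Step 3: Iteration.** For any $c$ satisfying (11), let $\varphi=(Pc)^{q-1}$. Let $c^+$ be proportional to $(P^*\varphi)^{1/(p-1)}$, with $c_0^+=1$. Writing $p'$ and $q'$ for the conjugate exponents, Hölder's inequality gives

$$\frac{\|Pc\|_q}{\|c\|_p}=\frac{\int\varphi\,Pc}{\|\varphi\|_{q'}\|c\|_p}\le\frac{\|P^*\varphi\|_{p'}}{\|\varphi\|_{q'}}=\frac{\int\varphi\,Pc^+}{\|\varphi\|_{q'}\|c^+\|_p}\le\frac{\|Pc^+\|_q}{\|c^+\|_p}.$$

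Since $(Pc)'=\sum_j(c_{j+1}-c_j)\pi_j$, condition (11) implies

$$(q-1)(1-z_2)\le-\varphi'/\varphi\le(q-1)(1-z_1).$$

Integration by parts gives $(P^*\varphi)_j-(P^*\varphi)_{j+1}=-\int\varphi'\pi_{j+1}$. It follows that $c^+$ satisfies (11) with constants $\Phi(z_1)$ and $\Phi(z_2)$, where

$$\Phi(z)=\{1+(q-1)(1-z)\}^{-1/(p-1)}.$$

The map $\Phi$ is increasing and strictly convex on $[0,1]$, and it fixes $1$. It also fixes $z_*$, because

$$1+(q-1)(1-z_*)=\frac{1+r}{r+u}=z_*^{1-p}.$$

Its iterates therefore converge monotonically to $z_*$ from every point of $[0,1)$.

Consequently, the iterates of $c\mapsto c^+$ converge pointwise to $(z_*^j)_j$ and are dominated by $(\max\{z_2,z_*\}^j)_j$. Both norms converge by dominated convergence. The ratio never decreases along the iteration, so its initial value is at most its value at $(z_*^j)_j$. ∎
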